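# Decoupling Periodic Systems: Counterexamples and a Corrected Criterion

Claude

*Autonomous unpublished manuscript*

***Abstract*— This paper revisits the row-by-row decoupling, with stability, of linear discrete-time periodic systems by periodic state feedback. For systems with more inputs than outputs, Kučera has stated a solvability criterion in terms of lists of integers. We show that, as stated, it is neither necessary nor sufficient, whatever the period. In its place we give a short proof of a necessary and sufficient condition for stable systems whose cyclic transfer function has full row rank. For nonsquare systems, the condition requires the existence of auxiliary outputs and is not a finite search. For square systems, it becomes an explicit test and recovers Kučera's result in an invariant form. We also show that solvability is NP-hard to decide, already for period one and one redundant input.**

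## I. Introduction

A multivariable system is decoupled when each external input acts on its own output and on no other. The task is to achieve this by state feedback, with a stable closed loop.

The time-invariant problem goes back to [1]. Square systems were treated in [2] and, by transfer function methods, in [3]. Redundant inputs call for nonregular feedback, which was studied in [4] and, for two outputs with stability, in [5]. General criteria based on lists of integers were published in [6] and [7], and a matrix pencil procedure was proposed in [8].

For periodic systems, block decoupling by regular feedback was considered in [9]. Kučera [10] then stated two results on row-by-row decoupling. The first concerns square systems and uses a cyclic Hermite normal form. The second and principal one, [10, Theorem 2], covers nonsquare systems. We call it the *list criterion*.

This work set out to simplify the proof of the list criterion. That cannot be done, because *the criterion is false as stated*. Both implications fail for every period, on systems built only from delay lines. Moreover, the transfer function and the chain lengths used by the criterion do not determine solvability. These claims concern the statement in [10]; we make no claim about the precise formulations in [6] and [7].

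We therefore prove a different criterion for the same problem, with no added hypothesis (Theorem 1). It yields the square case in a few lines (Theorem 2). The proof uses no normal form and constructs the feedback directly, whereas [10] relies on a realization equation whose solvability is asserted there. Theorem 3 records the counterexamples, and Theorem 4 salvages a necessary condition from the list criterion.

Several ingredients are known. Nonregular feedback is viewed as a set of appended constraints in [8], among other places. The square test is in the spirit of [3]. The selection rule in Lemma 1 is that of echelon forms [12], and the passage from inputs to feedback imitates the principle of optimality. Time-invariant inequalities like those of Theorem 4 appear in [4] and [13]. The hardness statement rests on Löfberg's theorem [14].

## II. Periodic Systems

We study the system

$$x(t+1)=A(t)x(t)+B(t)u(t),\qquad y(t)=C(t)x(t)+D(t)u(t) \tag{1}$$

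with $t\in\mathbb Z$, $m$ inputs, $p\le m$ outputs, and real coefficients of period $T$. The state dimension may vary periodically. The system is *stable* if every free motion tends to zero.

Let $q=z^{-1}$ be the unit delay. A signal $u$ that vanishes in the distant past is identified with the series $\sum_t u(t)q^t$, and we work with signals rational in $q$. Thus $q^te_j$ is a unit impulse at time $t$ in channel $j$.

Let $\mathrm S$ be the ring of real rational functions with no pole in $|q|\le1$, that is, the proper and stable functions of $z$. It is a principal ideal domain. The *order* of a nonzero element is its number of zeros in $|q|\le1$. The space

$$\mathrm S_t:=q^t\,\mathrm S$$

consists of the rational signals that vanish before time $t$ and tend to zero. If (1) is stable, then any initial state at time $t$ and any input in $\mathrm S_t^m$ produce a decaying state and an output in $\mathrm S_t^p$.

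A *periodic operator* is a map between spaces of rational signals that is linear over the field $\mathbb R(q^T)$. The response of (1) from rest is a periodic operator $W:\mathbb R(q)^m\to\mathbb R(q)^p$. See [11] for these standard facts.

## III. Cyclic Representation

For $i=0,\dots,T-1$, let $u^{(i)}$ agree with $u$ at the instants $t\equiv i \pmod T$ and vanish elsewhere. Stack these signals into a column $\bar u$. Then $\bar u$ is $\operatorname{diag}(I,qI,\dots,q^{T-1}I)$ times the coordinate vector of $u$ in the basis $\{q^ie_j\}$ over $\mathbb R(q^T)$.

Hence every periodic operator $W$ has a unique *cyclic matrix* $\bar W$ such that $y=Wu$ means $\bar y=\bar W\bar u$. For (1), this is the cyclic transfer function at initial time zero. Composition of operators corresponds to the matrix product. The $i$th block column of $\bar W$ is $q^{-i}$ times the stacked responses to the impulses at time $i$. This gives the following dictionary.

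* $W$ is onto if and only if $\bar W$ has full row rank. It is bijective, or *nonsingular*, if and only if $\bar W$ is nonsingular.
* $W\mathrm S_t^m\subset\mathrm S_t^p$ for all $t$ if and only if $\bar W$ is a matrix over $\mathrm S$. We then call $W$ *proper and stable*. The value of $\bar W$ at $z=\infty$ is then block diagonal, and its blocks are the *feedthrough matrices*.
* A square $W$ is *diagonal*, meaning that it acts on each channel separately, if and only if all the blocks of $\bar W$ are diagonal.

An operator is *unimodular* if it is proper and stable and has a proper and stable inverse.

## IV. Residues

We need residues modulo a space of signals, chosen so that a residue stays a residue when its first sample is deleted.

*Lemma 1:* Let $\mathcal Y_t\subset\mathrm S_t^k$, $t\in\mathbb Z$, be real subspaces such that

$$\mathcal Y_{t+1}\subset\mathcal Y_t,\qquad \mathcal Y_{t+T}=q^T\mathcal Y_t,\qquad g\,\mathrm S_t^k\subset\mathcal Y_t$$

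for some nonzero polynomial $g$. Then there are subspaces $\mathcal R_t$ with $\mathrm S_t^k=\mathcal Y_t\oplus\mathcal R_t$ and $\mathcal R_{t+T}=q^T\mathcal R_t$, such that

$$\rho\in\mathcal R_t\ \Longrightarrow\ \rho-\rho(t)q^t\in\mathcal R_{t+1}. \tag{2}$$

*Proof:* List the impulses $q^\tau e_i$, $\tau\ge t$, by increasing $\tau$ and then by increasing $i$. Keep an impulse if it is not congruent modulo $\mathcal Y_t$ to a linear combination of its predecessors. Let $\mathcal R_t$ be the span of the impulses kept. The rule is periodic, $\mathcal R_t\cap\mathcal Y_t=0$, and $\mathcal Y_t+\mathcal R_t$ contains every finitely supported signal in $\mathrm S_t^k$.

To see that the sum is all of $\mathrm S_t^k$, divide $g$ by a unit of $\mathrm S$ so that all its zeros lie in $|q|\le1$. If $b/d\in\mathrm S$ is in lowest terms, then $\alpha d+\beta g=1$ for some polynomials $\alpha,\beta$. Thus $b/d=\alpha b+g\beta b/d$ is a polynomial modulo $g\mathrm S$.

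Finally, $\mathcal Y_{t+1}\subset\mathcal Y_t$, so an impulse rejected from the list starting at $t+1$ is also rejected from the list starting at $t$. This gives (2). □

## V. Problem Formulation

The admissible control laws are

$$u(t)=F(t)x(t)+G(t)v(t), \tag{3}$$

where $v(t)\in\mathbb R^p$ and $F,G$ have period $T$. Let $\Lambda$ denote the closed-loop operator from $v$ to $y$.

*The Decoupling Problem:* For a stable system (1) with $W$ of full row rank, find (3) such that the closed loop is stable and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ is diagonal and nonsingular. □

This is the problem posed in [10]. As in the proof of [10, Theorem 1], full rank and nonsingularity of a periodic transfer operator are identified with those of its cyclic matrix. For $T=1$ they have their usual meaning.

## VI. A Solvability Criterion

Make the system square by adjoining $m-p$ *auxiliary outputs*

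$$w(t)=H(t)x(t)+J(t)u(t), \tag{4}$$

where $H,J$ have period $T$. Let $V$ be the operator from $u$ to $w$, and put $Mu:=(Wu,Vu)$. Define

$$\mathcal Y_t:=\{Wu: u\in\mathrm S_t^m,\ Vu=0\},\qquad \mathcal Y_{t,j}:=\{\rho\in\mathrm S_t:\rho e_j\in\mathcal Y_t\}.$$

*Theorem 1:* Let (1) be stable, with $W$ of full row rank. The Decoupling Problem is solvable if and only if there are auxiliary outputs (4) such that

(i) $M$ is nonsingular;

(ii) $\mathcal Y_t=\mathcal Y_{t,1}\times\dots\times\mathcal Y_{t,p}$ for all $t$;

(iii) $\mathcal Y_{t,j}\ne\mathcal Y_{t+1,j}$ for all $t$ and $j$.

*Proof:* For necessity, let (3) be a solution. Each $G(t)$ has full column rank, since otherwise $\Lambda$ would annihilate an impulse. Choose a periodic $J(t)$ with $\ker J(t)=\operatorname{im}G(t)$, and put $H=-JF$.

Then $w=0$ exactly when $u=Fx+Gv$ for some $v$, which is unique. The open and closed loops are both stable, so $u\in\mathrm S_t^m$ if and only if $v\in\mathrm S_t^p$. Hence $\mathcal Y_t=\Lambda\mathrm S_t^p$. Since $\Lambda$ is diagonal and injective, (ii) and (iii) follow. If $Mu=0$, then $\Lambda v=0$, so $v=0$ and $u=0$. This proves (i).

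For sufficiency, we first choose residues and then construct $F$ and $G$.

*Residues.* By (i), some nonzero polynomial $g$ in $q^T$ clears the denominators of $\bar M^{-1}$, so $g\mathrm S_t^m\subset M\mathrm S_t^m$. Lemma 1 therefore applies to each family $\mathcal Y_{t,j}$ and to the family $V\mathrm S_t^m$. Call the residue spaces $\mathcal R_{t,j}$ and $\mathcal R_t'$, and put

$$\mathcal R_t:=\mathcal R_{t,1}\times\dots\times\mathcal R_{t,p}\times\mathcal R_t'.$$

These spaces satisfy (2), and

$$\mathrm S_t^m=M\mathrm S_t^m\oplus\mathcal R_t. \tag{5}$$

Indeed, given $(y,w)\in\mathrm S_t^m$, subtract an element of $M\mathrm S_t^m$ to bring $w$ into $\mathcal R_t'$. Then subtract an element of $\mathcal Y_t\times\{0\}\subset M\mathrm S_t^m$ to bring each $y_j$ into $\mathcal R_{t,j}$. The sum is direct: if $u\in\mathrm S_t^m$ and $Mu\in\mathcal R_t$, then $Vu=0$, so $Wu\in\mathcal Y_t$, and (ii) gives $Wu=0$.

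*The matrix $F$.* Start the system at time $t$ in a state $x$. By (5) and (i), exactly one input $u\in\mathrm S_t^m$ places the output $(y,w)$ in $\mathcal R_t$. Call it the *residue input* of $x$, and define $F(t)x:=u(t)$. This is linear in $x$ and periodic in $t$.

By (2) and uniqueness, the part of $u$ after time $t$ is the residue input of $x(t+1)$. By induction, the feedback $u=Fx$ generates the whole residue input. That input decays and (1) is stable, so the closed loop is stable.

*The matrix $G$.* Fix $j$ and $t$ with $0\le t<T$. By (iii), there is $\rho\in\mathcal Y_{t,j}\setminus\mathcal Y_{t+1,j}$. Subtracting an element of $\mathcal Y_{t+1,j}$, we may assume that $\rho-\rho(t)q^t\in\mathcal R_{t+1,j}$. Take $u\in\mathrm S_t^m$ with $Mu=(\rho e_j,0)$, define $G(t)e_j:=u(t)$, and extend $G$ periodically.

The part of $u$ after time $t$ is the residue input of $x(t+1)=B(t)u(t)$. Thus $u$ is the input that (3) generates from $v=q^te_j$. Consequently $\Lambda$ is diagonal, and

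$$\lambda_j(q^t)\in\mathcal Y_{t,j}\setminus\mathcal Y_{t+1,j}\quad\text{for all }t. \tag{6}$$

Suppose that $\lambda_j(v)=0$ for a scalar signal $v\ne0$. Multiplying by a nonzero polynomial in $q^T$, we may take $v$ finitely supported. If $t$ is the first instant in its support, then

$$v(t)\lambda_j(q^t)=-\sum_{\tau>t}v(\tau)\lambda_j(q^\tau)\in\mathcal Y_{t+1,j},$$

contrary to (6). Hence $\Lambda$ is nonsingular. □

## VII. Square Systems

When $m=p$, there are no auxiliary outputs to choose. Let $E_j$ be the projection onto channel $j$.

*Theorem 2:* Let (1) be stable, with $m=p$ and $W$ nonsingular. The following statements are equivalent.

(a) The Decoupling Problem is solvable.

(b) All the blocks of $\bar W\bar U$ are diagonal for some unimodular periodic operator $U$.

(c) For each $j$, the operator $P_j:=W^{-1}E_jW$ is proper and stable, and none of its $T$ feedthrough matrices is zero.

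*Proof:* Assume (a), and let $U$ be the closed-loop operator from $v$ to $u$. It is proper and stable, and so is its inverse, given by $v=G^{-1}(u-Fx)$. Since $WU=\Lambda$, (b) holds.

Assume (b). Then $WU$ commutes with $E_j$, so $P_j=UE_jU^{-1}$. This operator is proper and stable, and its feedthrough matrices are similar to $E_j$. Thus (c) holds.

Assume (c). Here $\mathcal Y_t=W\mathrm S_t^p$, and $E_j\mathcal Y_t=WP_j\mathrm S_t^p\subset\mathcal Y_t$, which gives (ii). Some $u\in P_j\mathrm S_t^p$ has $u(t)\neq0$. Then $Wu$ lies in $E_j\mathcal Y_t$ but, as $W$ is injective, not in $\mathcal Y_{t+1}$. This gives (iii), and Theorem 1 yields (a). □

The equivalence of (a) and (b) is the invariant form of [10, Theorem 1]. There the cyclic Hermite normal form serves as the representative of the class of matrices $\bar W\bar U$. If it has diagonal blocks, then (b) holds. Conversely, the reduction of a matrix with diagonal blocks combines only columns of the same channel, so the blocks stay diagonal. Formulation (b) does not presuppose that the normal form is unique, and (c) needs only a matrix inversion.

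## VIII. Nonsquare Systems

Let $m>p$. Lists of nonnegative integers are added and compared elementwise. We write $\eta\succ\omega$ if, after both lists are padded with zeros to a common length and sorted in nondecreasing order, each initial partial sum of $\eta$ is at least the corresponding sum of $\omega$.

The list criterion uses invariants $\delta_i,\varphi_i,\sigma_i$, $i=1,\dots,T$. We need their definitions only in the following case. The matrix $\bar W$ is block diagonal with $T$ equal blocks $[\Delta\ \ 0]$. The matrix $\Delta$ is lower triangular and polynomial in $q$. Each diagonal entry is a power of $q$ of higher degree than the other entries in its row. Such a $\bar W$ is already in cyclic Hermite normal form, and the definitions of [10, Sect. VII] read as follows.

* $\delta_i$ lists the degrees of the diagonal entries of $\Delta$.
* $\varphi_i$ lists the column degrees in $z$ of the interactor $\Delta^{-1}$, which is polynomial in $z$.
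* $\sigma_i$ lists the lengths of the $m-p$ chains of delays that form the unobservable subsystem, once the system is maximally unobservable.

A chain is *free* if only its own input enters it. The lengths of the free initial parts of the chains form the list $\sigma_i^f$.

*The list criterion* [10, Theorem 2] asserts that the Decoupling Problem is solvable if and only if, for each $i$, there are lists $\varepsilon_i,\eta_i,\eta_i^*$ of lengths $p$, $m-p$, $p$ with

$$\begin{gathered}\delta_i+\varepsilon_i\ge\varphi_i,\qquad \delta_i+\varepsilon_i\ge\eta_i^*,\qquad \eta_i\le\sigma_i,\qquad \eta_i\succ\omega_i,\\ \operatorname{sum}\varepsilon_i=\operatorname{sum}\eta_i=\operatorname{sum}\omega_i.\end{gathered} \tag{7}$$

The entries of $\varepsilon_i$ must be multiples of $T$. The nonzero entries of $\eta_i^*$ are selected from $\eta_i$ and occupy the same positions as those of $\varepsilon_i$. In the case at hand, $\omega_i$ lists the orders of the invariant factors over $\mathrm S$ of

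$$\Delta^{-1}\operatorname{diag}\big(q^{\delta_{i,1}+\varepsilon_{i,1}},\dots,q^{\delta_{i,p}+\varepsilon_{i,p}}\big). \tag{8}$$

*Theorem 3:* For every $T\ge1$, the stable systems of period $T$ with $W$ of full row rank include:

(a) a system with only free chains for which the Decoupling Problem is solvable, although no lists satisfy (7);

(b) a system with only free chains for which lists satisfy (7), although it cannot be decoupled even if closed-loop stability is waived;

(c) two systems with the same $\bar W$, $\sigma_i$, and $\sigma_i^f$, such that the Decoupling Problem is solvable for exactly one of them.

*Proof:* These are Examples 1, 2, and 3 of Section IX. □

The design procedure in [10] has a further step that reconnects chains which are not free. It has no bearing on (a) or (b).

A part of (7) does remain necessary, provided that the lists are pooled over the period and $\omega$ is computed from the actual closed loop. Put $r=m-p$. Let $\kappa_1,\dots,\kappa_{rT}$ be a basis of $\ker W$ over $\mathbb R(q^T)$ such that the input $\kappa_l$ and its state response vanish outside an interval $[t_l,t_l+s_l]$. Write $\sigma:=(s_1,\dots,s_{rT})$. An impulse sent down each unobservable chain gives such a basis, and $\sigma$ then collects $\sigma_1,\dots,\sigma_T$.

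*Theorem 4:* Let $m>p$, let $\sigma$ be as above, and let $\Lambda$ be the closed-loop operator of a solution to the Decoupling Problem. Let $\bar\Delta$ be a square matrix with $\bar\Delta\mathrm S^{pT}=\bar W\mathrm S^{mT}$. Then $Z:=\bar\Delta^{-1}\bar\Lambda$ is a matrix over $\mathrm S$. If $\omega$ lists the orders of its invariant factors, there is a list $\eta$ with

$$\eta\le\sigma,\qquad\eta\succ\omega,\qquad\operatorname{sum}\eta=\operatorname{sum}\omega.$$

*Proof:* Take $J$ and $V$ from the necessity part of Theorem 1, and let $J^+(t)$ be a periodic right inverse of $J(t)$. The feedback $u=Fx+Gv+J^+w$ is regular and stabilizing. As in Theorem 2, it defines a unimodular operator $U:(v,w)\mapsto u$. We have $VU=[0\ \ I]$ and $WU=[\Lambda\ \ L]$, with $L$ proper and stable.

Thus $\bar W\mathrm S^{mT}=\bar\Lambda\mathrm S^{pT}+\bar L\mathrm S^{rT}$. It follows that $Z$ is over $\mathrm S$ and that $\bar L$ maps $\mathrm S^{rT}$ onto the torsion module

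$$\bar W\mathrm S^{mT}/\bar\Lambda\mathrm S^{pT}\cong\mathrm S^{pT}/Z\,\mathrm S^{pT}.$$

The kernel of this map is $\Gamma\mathrm S^{rT}$, where $\Gamma$ is square and has the same nonunit invariant factors as $Z$. We may therefore take $\omega$ sorted and of length $rT$.

Let $K$ have the columns $q^{-t_l}\bar\kappa_l$. Since $\bar WK=0$, the columns of $\bar L\bar VK$ lie in $\bar\Lambda\mathrm S^{pT}$. Hence $\Gamma$ is a left divisor of $\bar VK$. The matrix $\bar VK$ is nonsingular because $M$ is, and its $l$th column is a polynomial in $q$ of degree at most $s_l$.

Any $n$ columns of $\bar VK$ contain a nonzero $n\times n$ minor, whose order is at most the sum of the corresponding $s_l$. By the Cauchy–Binet formula, this minor is divisible by the product of the first $n$ invariant factors of $\Gamma$. Thus $\sigma\succ\omega$.

Start from $\eta=\sigma$, indexed in nondecreasing order. While $\operatorname{sum}\eta>\operatorname{sum}\omega$, lower the first of the largest entries by one. Suppose that a step violated the $n$th partial sum inequality. Before the step, that inequality was an equality, so the $n$th entry of $\eta$ was at most that of $\omega$. It was also a largest entry of $\eta$. This would give $\operatorname{sum}\eta\le\operatorname{sum}\omega$, a contradiction. □

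## IX. Examples

A *register of length $k$ on $u_j$* is a chain of delays with states $qu_j,\dots,q^ku_j$. We write $\theta=q^T$.

The systems below have constant coefficients and are regarded as $T$-periodic; all $T$-periodic feedback laws are allowed. A periodic rescaling of the state would make $T$ their least period without affecting any conclusion. Each has a nilpotent $A$ and a transfer function of full row rank. Each is maximally unobservable, since a zero output from time $t$ onward forces the registers that appear in $y$ to be empty at $t$.

*Example 1 (the lists are not necessary):* Let $p=3$ and $m=4$. Place registers of lengths $T,2T,2T$ on $u_2,u_3,u_4$, and let

$$y_1=u_1,\qquad y_2=u_1+\theta u_2,\qquad y_3=u_1+\theta u_2+\theta^2u_3.$$

Then

$$\Delta=\begin{bmatrix}1&0&0\\1&\theta&0\\1&\theta&\theta^2\end{bmatrix},\qquad \Delta^{-1}=\begin{bmatrix}1&0&0\\-z^T&z^T&0\\0&-z^{2T}&z^{2T}\end{bmatrix}.$$

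The register on $u_4$ is the only unobservable chain, and it is free. Therefore

$$\delta_i=(0,T,2T),\qquad\varphi_i=(T,2T,2T),\qquad\sigma_i=(2T).$$

Conditions (7) require $\varepsilon_i\ge(T,T,0)$ and $\eta_i\le(2T)$. Equality of the sums forces $\varepsilon_i=(T,T,0)$ and $\eta_i=(2T)$, even if the sums are taken over all $i$ together. Then $\eta^*_{i,1}=2T>T=\delta_{i,1}+\varepsilon_{i,1}$. So no lists satisfy (7).

Nevertheless, consider

$$u_1=\theta^2u_4-\theta u_2,\qquad u_2=\theta u_4-v_1,\qquad u_3=v_3-v_2,\qquad u_4=v_2.$$

The delayed signals on the right are states, so this law has the form (3). Substitution gives

$$y_1=\theta v_1,\qquad y_2=\theta^2v_2,\qquad y_3=\theta^2v_3.$$

When $v=0$, the registers on $u_3$ and $u_4$ empty in finite time, and then so does the register on $u_2$. The closed loop is stable. □

The remaining examples use one observation. Suppose that $y_2-y_1=q^Nu_2$ and that the closed loop is diagonal. Under $v_1$ alone we have $y_1=-q^Nu_2$, and under $v_2$ alone we have $y_2=q^Nu_2$. Hence *both outputs lag $v$ by at least $N$ steps*.

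*Example 2 (the lists are not sufficient):* Let $p=4$ and $m=7$. Place registers of lengths $2T,5T,T,3T,3T$ on $u_2,u_4,u_5,u_6,u_7$, so that there are $14T$ states. Let

$$y_1=u_1,\qquad y_2=u_1+\theta^2u_2,\qquad y_3=u_3,\qquad y_4=u_3+\theta^5u_4.$$

The last three registers are free unobservable chains, and

$$\delta_i=(0,2T,0,5T),\qquad\varphi_i=(2T,2T,5T,5T),\qquad\sigma_i=(T,3T,3T).$$

Take

$$\varepsilon_i=(2T,0,5T,0),\qquad\eta_i=(T,3T,3T),\qquad\eta_i^*=(T,0,3T,0).$$

Matrix (8) is the direct sum of $\begin{bmatrix}\theta^2&0\\-1&1\end{bmatrix}$ and $\begin{bmatrix}\theta^5&0\\-1&1\end{bmatrix}$, so $\omega_i=(0,0,2T,5T)$. The partial sums of the padded $\eta_i$ are $0,T,4T,7T$, and those of $\omega_i$ are $0,0,2T,7T$. All the conditions (7) hold.

Suppose that some law (3) makes $\Lambda$ diagonal and nonsingular. By the observation above, $y_j$ lags $v$ by at least $k_j$ steps, where $(k_1,\dots,k_4)=(2T,2T,5T,5T)$. The $14T$ samples

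$$y_j(t+l),\qquad 0\le l<k_j,\quad j=1,\dots,4,$$

are therefore linear functions of $x(t)$ alone. They are independent because $\Lambda$ is onto. Hence they are coordinates on the state space at time $t$.

For $j\in\{1,2\}$ and $0\le\tau<2T$, consider the closed-loop trajectory with output $y=q^\tau e_j$. The coordinates show that its state is nonzero at exactly $2T$ instants. A register of length at least $3T$ that receives a nonzero sample stays nonempty for at least $3T$ instants. So the registers on $u_4,u_6,u_7$ remain empty along this trajectory.

At time $0$, the states of these $4T$ trajectories are distinct coordinate vectors, hence independent. Yet they all lie in the registers on $u_2$ and $u_5$, of total dimension $3T$. This is a contradiction, and stability was not used. □

The last two examples share the following step.

*Lemma 2:* Let (1) be stable, with $m=p+1$ and with $u_1$ absent from the state equation. For some $N\ge2$, let

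$$y_1=u_1,\qquad y_2=u_1+q^Nu_2,\qquad y_j=u_j\quad(3\le j\le p). \tag{9}$$

Suppose that (3) solves the Decoupling Problem. Let $F_1$ be the first row of $F$, and regard $\xi:=F_1x$ as an open-loop output driven by $u':=(u_2,\dots,u_m)$. Then:

(a) $\xi$ lags $u'$ by at least $N$ steps;

(b) at no instant is $\xi(t)$ identically a multiple of $u_2(t-N)$;

(c) for each $j=3,\dots,p$, some $u_m\in\mathrm S$ gives $\xi=0$ when $u_j=1$ (the unit impulse at time $0$) and the remaining entries of $u'$ are zero.

*Proof:* Since $y_1=u_1$ lags $v$ by at least $N$ steps, the first row of $G(t)$ is zero and $y_1=\xi$. The other rows form a nonsingular matrix $G'(t)$, because $G(t)$ has rank $p$. Let $F'$ consist of the corresponding rows of $F$. Every $u'\in\mathrm S_t^p$ is then produced by $v=G'^{-1}(u'-F'x)\in\mathrm S_t^p$. This proves (a).

If $\xi(t)=\alpha u_2(t-N)$ identically, then $(1+\alpha)y_1(t)=\alpha y_2(t)$ for all $v$. This is impossible because $\Lambda$ is onto, which proves (b).

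For (c), take $v\in\mathrm S^p$ that produces $u_j=1$, and replace all its components except $v_j$ by zero. The new input $u$ lies in $\mathrm S^m$. The new output is $y=e_j$, because $\Lambda$ is diagonal. By (9), this input has the required form and gives $\xi=y_1=0$. □

*Example 3 (the invariants do not determine solvability):* Let $p=3$, $m=4$, and $N=2T$, with outputs (9). The state consists of a register of length $N$ on $u_2$ and the unobservable chain

$$c_1(t+1)=u_4(t),\qquad c_{k+1}(t+1)=c_k(t)+a^{N-k}u_3(t),\quad k=1,\dots,N,$$

where $a\ne0$ is real. The matrix $\bar W$ and the lists $\sigma_i=(N+1)$ and $\sigma_i^f=(1)$ do not depend on $a$. We show that the Decoupling Problem is solvable if and only if $|a|<1$.

The chain equations give

$$c_N-ac_{N+1}=q^N\big[(1-aq)u_4-a^Nu_3\big]. \tag{10}$$

Hence the law

$$u_1=c_N-ac_{N+1},\quad u_2=v_2-v_1,\quad u_3=v_3,\quad u_4=ac_1+v_1+a^Nv_3$$

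yields $y=(q^Nv_1,q^Nv_2,v_3)$. The closed-loop state matrix is triangular with eigenvalues $a$ and $0$. For $|a|<1$, this is a solution.

Conversely, take any periodic solution and write

$$\xi(t)=\sum_{k=1}^{N}\alpha_k(t)u_2(t-k)+\sum_{k=1}^{N+1}\beta_k(t)c_k(t).$$

Apply Lemma 2(a). The coefficients of $u_2(t-k)$ and $u_4(t-k)$ give $\alpha_k=\beta_k=0$ for $k<N$. The coefficient of $u_3(t-1)$ then gives $a\beta_N+\beta_{N+1}=0$. Thus

$$\xi(t)=\alpha_N(t)u_2(t-N)+\beta_N(t)\big[c_N(t)-ac_{N+1}(t)\big].$$

By Lemma 2(b), $\beta_N(t)\neq0$ for all $t$. Lemma 2(c) and (10) now give $u_4=a^N/(1-aq)\in\mathrm S$, so $|a|<1$. The values $a=1/2$ and $a=2$ prove Theorem 3(c). □

*Example 4 (deciding solvability is NP-hard):* Let $T=1$. Let $\mathcal L$ be the space of real polynomials $h(s)$ of degree at most $d$ that satisfy given homogeneous linear equations $\ell_j(h)=0$, $j=3,\dots,p$.

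Take $m=p+1$ and outputs (9) with $N=2$. The state consists of a register of length $2$ on $u_2$ and the chain

$$c_1(t+1)=u_m(t),\qquad c_{k+2}(t+1)=c_{k+1}(t)+\sum_{j=3}^p\ell_j(s^k)u_j(t),\quad k=0,\dots,d.$$

We claim that the Decoupling Problem is solvable if and only if $\mathcal L$ contains a polynomial with no zero in the closed unit disc.

For $h(s)=\sum_{k=0}^dh_ks^k$, the chain equations give

$$\xi_h:=\sum_{k=0}^dh_kc_{k+2}=q^2h(q)u_m+\sum_{j=3}^p\big[q\,\ell_j(h)+q^2h^{[j]}(q)\big]u_j,$$

where, with $\ell_j$ acting on the variable $s$,

$$h^{[j]}(q):=\ell_j\!\left(\frac{h(s)-h(q)}{s-q}\right).$$

Suppose that $h\in\mathcal L$ has no zero in the disc, so that $h(q)$ is a unit of $\mathrm S$. Choose the auxiliary output $w=u_1-\xi_h$. Then $y=0$ and $w=0$ force $u=0$, and $\mathcal Y_t=\mathrm S_{t+2}\times\mathrm S_{t+2}\times\mathrm S_t^{p-2}$. Theorem 1 provides a solution.

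Conversely, take a solution. Lemma 2(a) gives $\xi=\alpha q^2u_2+\xi_h$ with $h\in\mathcal L$. Part (b) gives $h\ne0$, and part (c) gives $h^{[j]}/h\in\mathrm S$ for each $j$.

Factor $h=h_+h_-$, where $h_+$ is monic and contains exactly the zeros in the disc. Then $h_+$ divides $h^{[j]}$. If $h_+=1$, we are done. Otherwise, use the identity

$$\frac{h(s)-h(q)}{s-q}=h_-(s)\frac{h_+(s)-h_+(q)}{s-q}+h_+(q)\frac{h_-(s)-h_-(q)}{s-q}.$$

Applying $\ell_j$ to the first term on the right gives a polynomial in $q$ that is divisible by $h_+(q)$ and has degree below $\deg h_+$. It is therefore zero. Its coefficient of $q^{\deg h_+-1}$ is $\ell_j(h_-)$. So $h_-\in\mathcal L$, and the claim follows.

Löfberg [14, Theorem 1.1] proved that the following problem is NP-hard: given rational matrices $A_0,C_0$ and a rational column $b$, decide whether $A_0+bK_0C_0$ is Hurwitz for some real row $K_0=(k_i)$. The characteristic polynomial of this matrix is $\chi_0+\sum_{i\ge1}k_i\chi_i$, where $\chi_0$ is monic of degree $d$ and the other $\chi_i$ have lower degree. Let $\mathcal L$ be the image of the span of all the $\chi_i$ under

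$$\chi\longmapsto(1+s)^d\,\chi\!\left(\frac{1-s}{1+s}\right).$$

The image of $\chi$ has no zero in the closed unit disc exactly when $\chi$ is Hurwitz of degree $d$. In that case the coefficient of $\chi_0$ in $\chi$ is nonzero and can be scaled to one. Rational equations for $\mathcal L$, and hence the system above, are computable in polynomial time. Deciding solvability of the Decoupling Problem is therefore NP-hard for rational systems with $T=1$ and $m=p+1$. □
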